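# A proximal quasi-Newton method with near-optimal oracle complexity and no scaled proximal mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the composite problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x):=g(x)+h(x),$$

where $g$ and $h$ are convex and the curvature of $g$ is bounded by a fixed, unknown matrix $H$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. We give a deterministic method that accesses $h$ only through its ordinary proximal mapping and its values at the points returned. Given a bound $R$ on the distance to a minimizer, it reaches accuracy $\epsilon$ with

$$O\Big(1+\sum_{j}\log^2\Big(1+\frac Rj\sqrt{\lambda_j/\epsilon}\Big)\Big)$$

evaluations of $g$, $\nabla g$ and the proximal mapping *in total*. This is at most $O(1+(R^2\operatorname{tr}H/\epsilon)^{1/3})$. For every $H$, the bound is within one logarithmic factor of the worst-case number of evaluations of $g$ needed by any deterministic method, even one with exact Hessians and free subproblems. We count oracle calls only: the method also solves auxiliary convex programs built from stored data, and we assume that these are solved exactly.

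## 1 Introduction

Regularized estimation leads to problems of the form

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x):=g(x)+h(x),\tag{1}$$

with a smooth convex loss $g$ and a convex penalty $h$ whose proximal mapping is available. Lee, Sun and Saunders [12] advocate proximal Newton-type methods for (1). These methods use curvature to save evaluations of $g$. In exchange, every iteration calls for a *scaled* proximal mapping, which for a generic penalty is computed by an inner loop of ordinary proximal steps. Deciding when to stop that loop is a main concern of the implementation in [12].

We ask whether this exchange is necessary. Suppose $\nabla^2g\preceq H$ for a fixed matrix $H$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$, and a minimizer lies within a known distance $R$ of the starting point. Define

$$\Gamma(\epsilon):=\sum_{j=1}^n\log\Big(1+\frac{\lambda_jR^2}{j^2\epsilon}\Big),\qquad \Lambda(\epsilon):=\sum_{j=1}^n\log^2\Big(1+\frac Rj\sqrt{\frac{\lambda_j}{\epsilon}}\Big).$$

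Our main result, Theorem 3.5, is that $O(1+\Lambda)$ evaluations of $g$ and $\nabla g$ and $O(1+\Lambda)$ ordinary proximal steps suffice *in the same run*, without knowledge of $H$. Theorem 3.6 shows that any deterministic method needs order $\Gamma$ evaluations of $g$ in the worst case, whatever it does with $h$. The two bounds differ by at most a factor $O(\log(2+\lambda_1R^2/\epsilon))$. Up to this factor, inner loops bring no benefit in worst-case oracle complexity on this class.

### 1.1 First-order methods

FISTA [2] uses $O(R\sqrt{\lambda_1/\epsilon})$ gradients and proximal steps, so its guarantee depends only on the largest eigenvalue. For quadratic $g$ and $h=0$, conjugate gradients handle $r$ large eigenvalues at an additive cost [1]. Liu et al. [13] give spectrum-dependent bounds for quadratics and extend them to smooth functions with a Lipschitz Hessian. Doikov and Rodomanov [7] precondition composite problems with polynomials in a known curvature matrix.

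Another line of work combines gradient steps with cutting planes. It includes accelerated level methods [11], the method of Bubeck and Lee [5], recent results in non-Euclidean settings [14, 15], and optimal bounds in all dimensions for a scalar smoothness constant [21]. From this work we borrow the principle that a step either lowers an upper bound or yields a cut with a margin. Our centers are a regularized version of the inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [18].

### 1.2 Newton-type methods

The local superlinear rates in [12] assume exact subproblem solutions, and the global rates of Wang, Fadili and Ochs [19] also count scaled proximal steps. Scheinberg and Tang [17] analyze inexact solutions. For $h=0$ and a Lipschitz Hessian, Jiang and Mokhtari [10] obtain a quasi-Newton rate that improves on acceleration after roughly $n\log n$ iterations.

Scaled proximal mappings can be computed efficiently for structured penalties [8]. For a generic penalty, Becker, Fadili and Ochs [3] reduce a rank-$r$ correction of the metric to an equation in $r$ unknowns. Solving this equation at every iteration multiplies the outer count by an inner count. A similar product appears in Xu's bounds for problems with few constraints [20].

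We avoid the product by never solving the full subproblem. We minimize the quasi-Newton model over the convex hull of earlier proximal outputs, as in simplicial decomposition [4], after subtracting a log-determinant bonus. The bonus ensures that a single new proximal step makes definite progress on either the primal or the dual side. The key estimate, Lemma 3.1, shows that the bonus stays small because the primal centers move slowly.

## 2 A proximal quasi-Newton method

Let $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be closed, proper and convex. Let $g$ be convex and differentiable, and assume that for some $H\succeq0$,

$$d(x,y):=g(x)-g(y)-\nabla g(y)^T(x-y)\le\tfrac12\|x-y\|_H^2\quad\text{for all }x,y,\tag{2}$$

where $\|v\|_H^2=v^THv$. For twice differentiable $g$, this means $\nabla^2g\preceq H$.

An *evaluation* returns $g(x)$ and $\nabla g(x)$. A *proximal call* takes a point $x$ and a number $t>0$, and returns

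$$w=\operatorname{prox}_{th}(x)=\arg\min_v\ h(v)+\tfrac1{2t}\|v-x\|^2$$

together with $h(w)$. The inputs of the method are $x_0$, $R>0$ and $\epsilon>0$. We compare its output with

$$f_R:=\inf\{f(u):\|u-x_0\|\le R\},$$

which is the optimal value if the ball contains a minimizer.

The method runs in stages. Each stage has a tolerance $\delta>0$ and an integer budget $N\ge1$, which determine

$$\sigma=\frac R{\sqrt N},\quad t=\frac{\sigma^2}\delta,\quad \tau=\frac1{16N},\quad \beta=\frac{16N}\delta,\quad \mu=\frac{16N^2\delta}{R^2},\quad \eta=\frac1{16\beta}.\tag{3}$$

We use the identities $\mu/\beta=\delta^2/\sigma^2$, $\ \tau\mu\sigma^2=\delta$ and $\eta/\tau=\delta/16$. All proofs are in Appendix A.

### 2.1 Centers of polyhedra

For $S\succ0$, let $\mathcal E(m,S)=\{m+S^{1/2}v:\|v\|\le1\}$. This ellipsoid lies in the halfspace $\{u:a^Tu\le b\}$ if and only if $a^Tm+\|a\|_S\le b$. We compare $n\times n$ positive definite matrices with the trace–determinant function of quasi-Newton analysis [6],

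$$K(T,\Sigma):=\tfrac12\big[\operatorname{tr}(\Sigma^{-1}T)-n-\log\det(\Sigma^{-1}T)\big]\ge0.$$

If $T\preceq\Sigma$, then $K(T,\Sigma)\le\frac12\log\det(T^{-1}\Sigma)$.

**Definition 2.1** (Center). *The center $z$ and the value $V(Z)$ of a polyhedron $Z\subseteq\mathbb R^n$ with nonempty interior are given by*

$$V(Z):=\min_{z,S}\Big\{\frac{\|z-x_0\|^2}{2\sigma^2}+K(S,\sigma^2I):\ \mathcal E(z,S)\subseteq Z\Big\}.$$

The minimum is attained because the sublevel sets are compact. For $Z=\mathbb R^n$, the center is $x_0$ and the value is zero. The next lemma shows that a cut through the center raises the value by a constant. We state it in a form that also applies on the dual side.

**Lemma 2.2** (Central cuts). *Let $P\succeq0$, and let $\phi$ be a finite function such that $\phi(m)-\frac12\|m\|_P^2$ is convex. Suppose $(m,S)$ minimizes*

$$J(m,S):=\phi(m)+\tfrac12\operatorname{tr}(PS)-\tfrac12\log\det S$$

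*over the ellipsoids contained in a closed convex set. If $\mathcal E(m',S')$ lies in that set, then*

1. $J(m',S')-J(m,S)\ge\frac12\|m'-m\|_P^2$;
2. $J(m',S')-J(m,S)\ge\frac1{16}$, *unless $m$ is in the interior of $\mathcal E(m',S')$.*

### 2.2 The restricted subproblem

Let $B\succ0$ be a Hessian approximation, and let $x,y$ be two evaluated points. We model $g$ by the convex envelope $Q$ of its quadratic models at these points. Equivalently,

$$\psi(q):=\max_{\xi\in\{x,y\}}\Big\{q^T\xi-g(\xi)+\tfrac12\|q-\nabla g(\xi)\|_{B^{-1}}^2\Big\},\qquad Q(u):=\max_q\ q^Tu-\psi(q).\tag{4}$$

Information about $h$ is stored as triples $(w_i,h_i,e_i)$, $i=0,\dots,k-1$, with $h_i\ge h(w_i)$ and a charge $e_i\ge0$. For $\theta$ in the unit simplex, we write $w_\theta$, $h_\theta$ and $e_\theta$ for the weighted averages.

Every positive definite matrix of order $n+1$ can be written uniquely as

$$S=\begin{pmatrix}T&Tc\\c^TT&c^TTc+s^2\end{pmatrix},\qquad T\succ0,\ c\in\mathbb R^n,\ s>0.$$

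Then $\det S=s^2\det T$, and the vector $n_i:=(w_i,-1)$ satisfies $\|n_i\|_S^2=\|w_i-c\|_T^2+s^2$. We define the *bonus* $\rho_B$ by

$$D_B(S):=K(T,B/\beta)-\log(\beta s),\qquad \rho_B(\theta):=\inf_{S\succ0}\Big\{\frac{D_B(S)}\beta+\sum_i\theta_i\|n_i\|_S\Big\}.$$

The *restricted subproblem* is

$$\underset{\theta\ge0,\ \sum_i\theta_i=1}{\text{minimize}}\quad Q(w_\theta)+h_\theta+e_\theta-\rho_B(\theta).\tag{5}$$

Its dual inscribes an ellipsoid with center $(q,\omega)$ in a polyhedron:

$$\underset{q,\ \omega,\ S\succ0}{\text{maximize}}\quad\omega-\psi(q)-\frac{D_B(S)}\beta\quad\text{subject to}\quad\omega+\|n_i\|_S\le h_i+e_i+q^Tw_i\ \text{ for all }i.\tag{6}$$

Neither problem requires an oracle call. Up to an additive constant, $-\beta$ times the objective of (6) has the form in Lemma 2.2, with $P=\operatorname{diag}(\beta B^{-1},0)$.

**Lemma 2.3** (Subproblem properties). *Problems (5) and (6) have solutions and a common optimal value $M$. A solution $(q,\omega,S)$ of (6) satisfies*

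$$M\le h_\theta+e_\theta-\rho_B(\theta)+q^Tw_\theta-\psi(q)\quad\text{for every }\theta\text{ in the simplex},\tag{7}$$

$$\omega\ge M+\psi(q)-\frac{\log k}\beta.\tag{8}$$

*Moreover, $0\le\rho_B\le\rho_{B'}$ whenever $B\preceq B'$.*

We change $B$ only when the model underestimates $g$.

**Lemma 2.4** (Secant updates). *If $g(y^+)>Q(y^+)$, then for some $\xi\in\{x,y\}$ the vector $p=\nabla g(\xi)-\nabla g(y^+)$ satisfies $\|p\|_{B^{-1}}^2>2d(\xi,y^+)>0$. The update*

$$B\leftarrow B+\frac{pp^T}{2d(\xi,y^+)}\tag{9}$$

*then more than doubles $\det B$. If $N\ge2\Gamma(\delta)$, any sequence of such updates starting from $\mu I$ keeps $\log\det(B/\mu)\le N$.*

### 2.3 The iteration

Each iteration makes one proximal call and at most two evaluations. The call has the form of a proximal gradient step from the primal center $z$, with the dual center $q$ in place of the gradient.

---

**Algorithm 1** One stage

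**Require:** $\bar x$, a finite $\bar h\ge h(\bar x)$, $\delta>0$, and an integer $N\ge\max\{1,\log(1+\|\bar x-x_0\|^2/R^2)\}$.

Evaluate at $\bar x$. Set $F\leftarrow g(\bar x)+\bar h$, $\ U\leftarrow F$, $\ B\leftarrow\mu I$ and $Z\leftarrow\mathbb R^n$. Store $(w_0,h_0,e_0)=(\bar x,\bar h,0)$ and set $\theta\leftarrow(1)$. Then repeat:

1. Let $y=w_\theta$ and let $z$ be the center of $Z$. Evaluate at $x=(1-\tau)y+\tau z$ and form (4).
2. Solve (6) to obtain $(q,\omega,S)$ and the value $M$.
3. Compute $w=\operatorname{prox}_{th}(z-tq)$. Store $\big(w,\ h(w),\ \|w-z\|^2/(2t)\big)$ and append a zero to $\theta$.
4. Solve (5) with the enlarged store to obtain $\theta^+$ and the value $M^+$.
5. If $M^+>U-\eta$, take a *null step*. Set
$$a=\nabla g(x)-q+(z-w)/t,\qquad Z\leftarrow Z\cap\{u:a^T(u-z)\le0\}.$$
If $a=0$ or $V(Z)>N$, return **bound**.
6. If instead $M^+\le U-\eta$, evaluate at $y^+=w_{\theta^+}$.
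   - If $g(y^+)\le Q(y^+)$, take a *serious step*: $\theta\leftarrow\theta^+$ and $U\leftarrow M^+$. If now $g(w_\theta)+h_\theta\le F-\delta$, return **descent** with $(w_\theta,h_\theta)$.
   - Otherwise take a *curvature step*: apply (9). If now $\log\det(B/\mu)>N$, return **overflow**.

---

**Algorithm 2** The complete method

**Require:** $x_0$, $R$, $\epsilon$.

1. Starting from $t_0=R^2/(2\epsilon)$, halve $t_0$ until $\bar x=\operatorname{prox}_{t_0h}(x_0-t_0\nabla g(x_0))$ satisfies $d(\bar x,x_0)\le\|\bar x-x_0\|^2/(2t_0)$. If $\|\bar x-x_0\|>2R$, return $\bar x$.
2. Set $\bar h\leftarrow h(\bar x)$ and $\underline f\leftarrow f(\bar x)-R^2/(2t_0)$.
3. While $\Delta:=g(\bar x)+\bar h-\underline f$ exceeds $\epsilon$:
   - Run Algorithm 1 with $\delta=\Delta/7$ and the least admissible $N$. After each **overflow**, run it again with $N$ doubled.
   - On **descent**, replace $(\bar x,\bar h)$ by the returned pair. On **bound**, set $\underline f\leftarrow\underline f+\delta$.
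4. Return $\bar x$.

---

## 3 Convergence analysis

### 3.1 Progress of one stage

The analysis of a stage rests on three lemmas: (i) the bonus is small, (ii) a stage is therefore short, and (iii) every null step separates the center from all good points with a margin.

The stored points may be much farther apart than $\sigma$, so the first claim does not follow from a bound on their diameter. It holds because each point is charged for its distance from a center, and the total squared movement of the centers is $O(R^2)$.

**Lemma 3.1** (Size of the bonus). *At step 4 of every iteration, $\rho_B(\theta)\le3\delta+\frac12e_\theta$ for all $\theta$ in the simplex.*

**Lemma 3.2** (Length of a stage). *The current weights always satisfy*

$$g(w_\theta)+h_\theta+e_\theta-\rho_B(\theta)\le U\le F,\tag{10}$$

*and Algorithm 1 stops within $1043N$ iterations.*

**Lemma 3.3** (Null steps). *At a null step, every $u$ with $f(u)\le F-6\delta$ satisfies*

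$$a^T(z-u)>\sigma\sqrt\mu\,\|a\|_{B^{-1}}.$$

Together these lemmas justify the three outcomes of a stage.

**Theorem 3.4** (Outcome of a stage). *Under (2), Algorithm 1 makes $O(N)$ evaluations and proximal calls, and the following hold.*

1. *If $N\ge2\Gamma(\delta)$, it does not return **overflow**.*
2. *If it returns **bound**, then $f_R\ge F-6\delta$.*
3. *If it returns **descent**, then $h(w_\theta)\le h_\theta$ and $g(w_\theta)+h_\theta\le F-\delta$. If also $g(w_\theta)+h_\theta\ge F-7\delta$, then*
$$\|w_\theta-x_0\|\le\max\{\|\bar x-x_0\|,2R\}+7R.$$

### 3.2 Convergence rate

Every stage that does not overflow reduces the certified gap $\Delta$ to at most $6\Delta/7$. Summing the costs of the stages gives the main result.

**Theorem 3.5** (Joint oracle complexity). *There is an absolute constant $C$ with the following property. Let $h$ be closed, proper and convex, and let $g$ be a convex differentiable function satisfying (2). Given $x_0$, $R$ and $\epsilon$, and with its auxiliary programs solved exactly, Algorithm 2 returns a point $\bar x$ with*

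$$f(\bar x)\le f_R+\epsilon$$

*after at most $C(1+\Lambda(\epsilon))$ evaluations and proximal calls in total.*

Since the method does not use $H$, the bound holds for every $H$ that satisfies (2). Our lower bound adapts the nested-box adversary of [16] (see also [21]) and the local smoothing of [9] to a general spectrum.

**Theorem 3.6** (Lower bound). *There is an absolute constant $c>0$ with the following property. Fix $H\succeq0$, $x_0$, $R$ and $\epsilon$, and let $h=0$. Consider a deterministic method that knows these data and receives the value and all derivatives of $g$ at each query. Suppose it finds an $\epsilon$-optimal point for every convex $C^\infty$ function $g$ that satisfies (2) and has a minimizer within distance $R$ of $x_0$. Then it makes at least $c\,\Gamma(\epsilon)-1$ queries for some such $g$.*

Comparing the sums term by term gives $\Lambda=O\big(\Gamma\log(2+\lambda_1R^2/\epsilon)\big)$. Theorem 3.6 is consistent with the local superlinear rates in [12], which need additional assumptions on the Hessian near a solution.

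## 4 Examples

### 4.1 Outliers and decaying spectra

**Corollary 4.1.** *Under the assumptions of Theorem 3.5, the total number of evaluations and proximal calls is*

1. $O\big(1+R\sqrt{\lambda_{r+1}/\epsilon}+r\log^2(2+\lambda_1R^2/\epsilon)\big)$ *for every $0\le r\le n$, where $\lambda_{n+1}:=0$;*
2. $O_\alpha\big(1+(LR^2/\epsilon)^{1/(2+\alpha)}\big)$ *if $\lambda_j\le Lj^{-\alpha}$ for all $j$, with $\alpha\ge0$;*
3. $O\big(1+(LR^2/\epsilon)^{1/3}\big)$ *if $\operatorname{tr}H\le L$.*

*In sufficiently high dimension, the last two orders are optimal for deterministic methods on the respective classes.*

### 4.2 Regularized logistic regression

Let $g(x)=\frac1m\sum_{i=1}^m\log(1+\exp(-a_i^Tx))$, where the labels are absorbed into the vectors $a_i$ and $\|a_i\|\le1$. Then (2) holds with $H=\frac1{4m}\sum_ia_ia_i^T$, whose trace is at most $1/4$. For any convex penalty, Algorithm 2 needs $O(1+(R^2/\epsilon)^{1/3})$ passes over the data and proximal calls. Under the same normalization, the guarantee for FISTA is of order $(R^2/\epsilon)^{1/2}$ for both counts.

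### 4.3 Linear constraints

Consider minimizing $f_0=g_0+h$ subject to $r$ inequalities $Ax\le b$, where $g_0$ is convex with an $L$-Lipschitz gradient. Suppose a solution $x^\star$ with $\|x^\star-x_0\|\le R$ has a Lagrange multiplier $\nu$.

For any $\gamma>0$, apply Algorithm 2 to $g=g_0+\frac\gamma2\|(Ax-b)_+\|^2$, which satisfies (2) with $H=LI+\gamma A^TA$. Write $v=\|(A\bar x-b)_+\|$. Theorem 3.5 gives $f_0(\bar x)+\frac\gamma2v^2\le f_0(x^\star)+\epsilon$, and the multiplier gives $f_0(\bar x)\ge f_0(x^\star)-\|\nu\|v$. Hence

$$f_0(\bar x)\le f_0(x^\star)+\epsilon,\qquad v\le2\|\nu\|/\gamma+\sqrt{2\epsilon/\gamma}.$$

By Corollary 4.1, the number of oracle calls is

$$O\Big(1+R\sqrt{L/\epsilon}+r\log^2\big(2+(L+\gamma\|A\|^2)R^2/\epsilon\big)\Big).$$

Linear constraints therefore have an additive cost. In [20], which also covers nonlinear constraints, their number multiplies the accelerated bound.

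## 5 Conclusion

When the curvature of the loss is bounded by a fixed matrix, one ordinary proximal step per iteration is enough to match, within a logarithmic factor, the worst-case oracle complexity of any deterministic proximal Newton-type method. The matrix need not be known, and the penalty may be any closed proper convex function.

The result concerns oracle calls. The auxiliary determinant programs are expensive, the constants are large, and we have not tested the method numerically. We leave open whether $\Lambda$ can be replaced by $\Gamma$, and whether the auxiliary programs can be replaced by cheap updates.

## References

[1] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., 48 (1986).

[2] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009).

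[3] S. Becker, J. Fadili, and P. Ochs, *On quasi-Newton forward-backward splitting: proximal calculus and convergence*, SIAM J. Optim., 29 (2019).

[4] D. P. Bertsekas and H. Yu, *A unifying polyhedral approximation framework for convex optimization*, SIAM J. Optim., 21 (2011).

[5] S. Bubeck and Y. T. Lee, *Black-box optimization with a politician*, arXiv:1602.04847.

[6] R. H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., 26 (1989).

[7] N. Doikov and A. Rodomanov, *Polynomial preconditioning for gradient methods*, arXiv:2301.13194.

[8] M. P. Friedlander and G. Goh, *Efficient evaluation of scaled proximal operators*, arXiv:1603.05719.

[9] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, 31 (2015).

[10] R. Jiang and A. Mokhtari, *Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization*, arXiv:2306.02212.

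[11] G. Lan, *Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization*, Math. Program., 149 (2015).

[12] J. D. Lee, Y. Sun, and M. A. Saunders, *Proximal Newton-type methods for convex optimization*, NIPS, 2012.

[13] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang, *Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization*, arXiv:2312.03218.

[14] T. Loginov et al., *The complexity of convex optimization with mismatched geometry*, arXiv:2609.32910.

[15] D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina, *Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization*, arXiv:2609.21880.

[16] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[17] K. Scheinberg and X. Tang, *Practical inexact proximal quasi-Newton method with global complexity analysis*, arXiv:1311.6547.

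[18] S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh, *The method of inscribed ellipsoids*, Soviet Math. Dokl., 37 (1988).

[19] S. Wang, J. Fadili, and P. Ochs, *Global non-asymptotic super-linear convergence rates of regularized proximal quasi-Newton methods on non-smooth composite problems*, arXiv:2410.11676.

[20] Y. Xu, *First-order methods for problems with O(1) functional constraints can have almost the same convergence rate as for unconstrained problems*, SIAM J. Optim., 32 (2022).

[21] *Optimal oracle complexity across all dimensions with quadratic work per iteration*, arXiv:2612.37288.

## A Proofs

### A.1 Proof of Lemma 2.2

An affine change of variables preserves the hypotheses, so we may assume $m=0$ and $S=I$. Write $S'=X^2$ with $X\succ0$, and put $\Delta J=J(m',S')-J(0,I)$.

Parametrize an ellipsoid by its center and the square root of its matrix. The feasible set is then convex, and $J$ is the sum of a convex function and $\frac12\|m'\|_P^2-\log\det X$. By optimality of $(0,I)$, the increase $\Delta J$ is at least the Bregman divergence of the latter function:

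$$\Delta J\ge\tfrac12\|m'\|_P^2+\operatorname{tr}(X-I)-\log\det X.\tag{11}$$

This proves the first claim.

We next show that $\tilde{\mathcal E}=\mathcal E(m'/2,\ X+m'm'^T/8)$ lies in the convex hull of the two ellipsoids. Fix a direction $a$, and let $b=a^Tm'$, $s_0=\|a\|$ and $s_1=\|Xa\|$. Then

$$a^TXa+\frac{b^2}8\le s_0s_1+\frac{(s_0-s_1)^2+(b+s_1-s_0)^2}4\le\Big(\frac{s_0+s_1+|b+s_1-s_0|}2\Big)^2.$$

Taking square roots and adding $b/2$ shows that the support function of $\tilde{\mathcal E}$ is at most $\max\{s_0,\ b+s_1\}$. This is the support function of the convex hull, so $\tilde{\mathcal E}$ is feasible.

We have $\phi(m'/2)\le\frac12(\phi(0)+\phi(m'))-\frac18\|m'\|_P^2$ and $X\preceq\frac12(I+X^2)$. The rank-one term adds only $\frac1{16}\|m'\|_P^2$ to the trace part of $J$. Comparing $J(0,I)$ with the value at $\tilde{\mathcal E}$ therefore gives

$$0\le\tfrac12\Delta J-\tfrac12\log\big(1+m'^TX^{-1}m'/8\big).\tag{12}$$

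Suppose that $0$ is not in the interior of $\mathcal E(m',S')$, so $\|X^{-1}m'\|\ge1$. Let $\chi$ be the least eigenvalue of $X$. Then $m'^TX^{-1}m'\ge\chi$. If $\chi\ge2/3$, (12) gives $\Delta J\ge\log(13/12)>1/16$. Otherwise (11) gives $\Delta J\ge\log(3/2)-1/3>1/16$. ∎

### A.2 Proof of Lemma 2.3

By the constraint with $i=0$, the objective of (6) is at most

$$\big[h_0+e_0+q^Tw_0-\psi(q)\big]-\frac{K(T,B/\beta)}\beta-\Big[\big(\|w_0-c\|_T^2+s^2\big)^{1/2}-\frac{\log(\beta s)}\beta\Big].$$

Each of the three terms is bounded above, and $\psi$ is strongly convex. Hence a feasible superlevel set confines $q,T,s,c$ and then $\omega$ to a compact set on which $T\succ0$ and $s>0$. So the maximum is attained.

In the variables $(q,\omega,S^{1/2})$ the problem is convex. It is strictly feasible, since $\omega$ may be made very negative. Thus strong duality holds and optimal multipliers exist. The Lagrangian is

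$$\omega\Big(1-\sum_i\theta_i\Big)+h_\theta+e_\theta+\big[q^Tw_\theta-\psi(q)\big]-\Big[\frac{D_B(S)}\beta+\sum_i\theta_i\|n_i\|_S\Big].$$

Its supremum is finite only if $\sum_i\theta_i=1$, and it then equals the objective of (5). At a solution of (6), the Lagrangian is at least $M$ and the last bracket is at least $\rho_B(\theta)$. This gives (7).

To prove (8), let $\Pi$ be the orthogonal projector onto the span of the $k$ vectors $S^{1/2}n_i$. For $0<\alpha<1$, set $S'=S^{1/2}(I-\alpha\Pi)^2S^{1/2}$. Then

$$S'\preceq S,\qquad \det S'\ge(1-\alpha)^{2k}\det S,\qquad \|n_i\|_{S'}=(1-\alpha)\|n_i\|_S\le\|n_i\|_S-\alpha s.$$

So $(q,\omega+\alpha s,S')$ is feasible, and optimality gives $\beta\alpha s\le-k\log(1-\alpha)$. Letting $\alpha\to0$ yields $\beta s\le k$. Hence $D_B(S)\ge-\log k$, which is (8).

The bound $\rho_B\ge0$ follows from $K\ge0$, $\ \|n_i\|_S\ge s$ and $\beta s\ge\log(\beta s)$.

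For monotonicity, let $\Sigma\preceq\Sigma'$ and $T'\succ0$. It suffices to find $T\preceq T'$ with $K(T,\Sigma)\le K(T',\Sigma')$, because we may keep $c$ and $s$ fixed. By a congruence, assume $T'=I$ and $\Sigma=\operatorname{diag}(\gamma_j)$. Take $T=\operatorname{diag}(\min\{1,\gamma_j\})$. The function $\chi(\gamma)=\frac12(1/\gamma-1+\log\gamma)$ is nonnegative, vanishes at $1$ and increases on $[1,\infty)$. The ordered eigenvalues $\gamma_j'$ of $\Sigma'$ dominate those of $\Sigma$, so

$$K(T,\Sigma)=\sum_j\chi(\max\{1,\gamma_j\})\le\sum_j\chi(\gamma_j')=K(I,\Sigma').\qquad∎$$

### A.3 Proof of Lemma 2.4

Let $p=\nabla g(\xi)-\nabla g(y^+)$. For any vector $u$, bound $g(\xi-u)$ below by convexity at $y^+$ and above by (2) at $\xi$. This gives $p^Tu\le d(\xi,y^+)+\frac12\|u\|_H^2$. Optimizing over the scale of $u$ yields

$$pp^T\preceq2d(\xi,y^+)H.\tag{13}$$

If $g(y^+)>Q(y^+)$, then $\psi(\nabla g(y^+))>\nabla g(y^+)^Ty^+-g(y^+)$. By (4), this means $\frac12\|p\|_{B^{-1}}^2>d(\xi,y^+)$ for some $\xi\in\{x,y\}$. In particular $p\ne0$, so $d(\xi,y^+)>0$ by (13). The update thus adds a matrix $vv^T\preceq H$ with $v^TB^{-1}v>1$, and it more than doubles the determinant.

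After $m$ updates, let $L=\log\det(B/\mu)$, so that $L\ge m\log2$. Work in an eigenbasis of $H$. The relation $vv^T\preceq H$ implies that $v_j=0$ when $\lambda_j=0$, and that $\sum_{\lambda_j>0}v_j^2/\lambda_j\le1$. Hence $B_{jj}=\mu+\lambda_j\nu_j$ with $\nu_j\ge0$ and $\sum_j\nu_j\le m$. Hadamard's inequality and the bound $1+\nu\gamma\le(1+\nu/4)\max\{1,4\gamma\}$ give

$$L\le\frac m4+\sum_j\log_+\frac{4\lambda_j}\mu\le\frac L2+\sum_j\log_+\frac{\lambda_jR^2}{N^2\delta}.$$

Suppose $N\ge2\Gamma(\delta)$. If a term with $j>N$ in the last sum were positive, the first $N$ terms of $\Gamma(\delta)$ would each exceed $\log2>1/2$, a contradiction. Each term with $j\le N$ is at most the corresponding term of $\Gamma(\delta)$. Hence $L\le2\Gamma(\delta)\le N$. ∎

### A.4 Proof of Lemma 3.1

Since the stage has not stopped, $V(Z)\le N$ and $\log\det(B/\mu)\le N$. Let $z_0=x_0,z_1,\dots,z_m$ be the successive centers so far, and put $\zeta_j=(z_j-x_0)/\sigma$. Each earlier null step placed the center on the boundary of the new polyhedron, so Lemma 2.2 gives

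$$m\le16N,\qquad\sum_{j=1}^m\|\zeta_j-\zeta_{j-1}\|^2\le2N.\tag{14}$$

Put $\bar\zeta=(\bar x-x_0)/\sigma$, $\ W=[\bar\zeta,\zeta_1,\dots,\zeta_m]$ and $A=I+WW^T$. The requirement on $N$ in Algorithm 1 gives $\log(1+\|\bar\zeta\|^2)\le\log N+N\le2N$.

The number $\det A=\det(I+W^TW)$ is the Gram determinant of the columns of $\binom IW$. For $j=m,\dots,2$, subtract the column belonging to $\zeta_{j-1}$ from the column belonging to $\zeta_j$. This does not change the Gram determinant. Hadamard's inequality and (14) then give

$$\log\det A\le2N+\sum_{j=1}^m\log\big(2+\|\zeta_j-\zeta_{j-1}\|^2\big)\le2N+16N\log2+N\le15N.$$

In the definition of $\rho_B$, choose

$$T=\frac\mu\beta A^{-1}=\frac{\delta^2}{\sigma^2}A^{-1},\qquad c=x_0,\qquad s=\frac1\beta.$$

Since $T\preceq B/\beta$, we have $D_B(S)\le\frac12\big(\log\det(B/\mu)+\log\det A\big)\le8N$.

Every column $\zeta$ of $W$ satisfies $\zeta^TA^{-1}\zeta\le1$. Thus $\|w_0-x_0\|_T\le\delta$, and $\|z_j-x_0\|_T\le\delta$ for all $j$. If $w_i$ was computed from the center $z_j$, then $e_i=\delta\|w_i-z_j\|^2/(2\sigma^2)$, and so

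$$\|w_i-x_0\|_T\le\delta+\frac\delta\sigma\|w_i-z_j\|\le2\delta+\frac{e_i}2.$$

Using $\|n_i\|_S\le\|w_i-x_0\|_T+s$, we conclude that

$$\rho_B(\theta)\le\frac{8N+1}\beta+2\delta+\frac{e_\theta}2\le3\delta+\frac{e_\theta}2.\qquad∎$$

### A.5 Proof of Lemma 3.2

Inequality (10) holds initially because $\rho_B\ge0$. Appending a zero weight or taking a null step does not affect it. A curvature step preserves it because $\rho_B$ is monotone in $B$. A serious step preserves it because $g(y^+)\le Q(y^+)$ and $M^+$ is the value of (5) at $\theta^+$.

By Lemma 3.1, after any serious step we have

$$g(w_\theta)+h_\theta+\tfrac12e_\theta\le U+3\delta.\tag{15}$$

If that step does not end the stage, it follows that $U>F-4\delta$. Therefore

$$U>F-4\delta\quad\text{at the start of every iteration}.\tag{16}$$

Consider the iterations that do not end the stage. Each serious step lowers $U$ by at least $\eta$, so there are at most $4\delta/\eta=1024N$ of them. There are at most $16N$ null steps by (14), and at most $N/\log2\le2N$ curvature steps by Lemma 2.4. Including the final iteration, the total is at most $1043N$. ∎

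### A.6 Proof of Lemma 3.3

Put $G(u)=g(u)-q^Tu$ and $e=\|w-z\|^2/(2t)$. Apply (7) to the problem in step 2 with the current weights, and use (10). Since $\psi(q)\ge-G(y)$ by (4), we get

$$0\le\psi(q)+G(y)\le U-M.$$

Adding a constraint to (6) cannot raise its value, so at a null step $U-\eta<M^+\le M\le U$. Hence

$$\psi(q)+G(y)<\eta,\qquad\beta(M-M^+)<\tfrac1{16}.\tag{17}$$

*The nonsmooth part.* By the second inequality in (17) and Lemma 2.2, the old center $(q,\omega)$ is interior to the optimal ellipsoid of the enlarged problem (6). It therefore lies strictly inside the new halfspace, that is, $\omega<h(w)+e+q^Tw$. At step 2 we have $k\le1043N$, so $\log k\le7N$. Now (8) and (16) give

$$h(w)+e+q^Tw>M-G(y)-\frac{7\delta}{16}>F-4\delta-\eta-\frac{7\delta}{16}-G(y).\tag{18}$$

*The smooth part.* The first inequality in (17), together with (4), gives

$$G(x)-G(y)>\tfrac12\|\nabla g(x)-q\|_{B^{-1}}^2-\eta.$$

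Let $\hat G$ be the linearization of $G$ at $x$. Then $G(x)=(1-\tau)\hat G(y)+\tau\hat G(z)$ and $\hat G(y)\le G(y)$. Therefore

$$\hat G(z)\ge G(y)+\frac1{2\tau}\|\nabla g(x)-q\|_{B^{-1}}^2-\frac\delta{16}.\tag{19}$$

*The cut.* Since $(z-w)/t-q\in\partial h(w)$, the affine function

$$l(u)=g(x)+\nabla g(x)^T(u-x)+h(w)+\big((z-w)/t-q\big)^T(u-w)$$

satisfies $l\le f$ and has gradient $a$. Its value at $z$ is $\hat G(z)+(h(w)+e+q^Tw)+e$. Adding (18) and (19), and using $\eta<\delta/2$, we obtain

$$l(z)>F-5\delta+\frac1{2\tau}\|\nabla g(x)-q\|_{B^{-1}}^2+e.$$

On the other hand, $B\succeq\mu I$ and Young's inequality give

$$\sigma\sqrt\mu\,\|a\|_{B^{-1}}\le\sigma\sqrt\mu\,\|\nabla g(x)-q\|_{B^{-1}}+\frac\sigma t\|z-w\|\le\frac1{2\tau}\|\nabla g(x)-q\|_{B^{-1}}^2+e+\frac{\tau\mu\sigma^2}2+\frac{\sigma^2}{2t}.$$

The last two terms sum to $\delta$, so $l(z)>F-6\delta+\sigma\sqrt\mu\,\|a\|_{B^{-1}}$. Subtracting $l(u)\le f(u)\le F-6\delta$ completes the proof. ∎

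### A.7 Proof of Theorem 3.4

The number of calls follows from Lemma 3.2, and the first claim follows from Lemma 2.4.

For the second claim, suppose some $u$ has $\|u-x_0\|\le R$ and $f(u)\le F-6\delta$. Lemma 3.3 shows that $a\ne0$ at every null step. Since $B$ only increases, it also shows that $\mathcal E(u,\sigma^2\mu B^{-1})\subseteq Z$ for the current $B$. After each null step we thus have

$$V(Z)\le\frac{R^2}{2\sigma^2}+\frac12\log\det(B/\mu)\le N.$$

So **bound** is never returned.

In the third claim, $h(w_\theta)\le h_\theta$ follows from convexity, and the decrease is the stopping test. If $g(w_\theta)+h_\theta\ge F-7\delta$, then (15) gives $e_\theta\le20\delta$. The weighted average of the distances from the points $w_i$, $i\ge1$, to the centers that produced them is then at most $\sqrt{2te_\theta}\le\sqrt{40}\,\sigma\le7R$. Each of these centers lies within $\sigma\sqrt{2N}\le2R$ of $x_0$. The triangle inequality finishes the proof. ∎

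### A.8 Proof of Theorem 3.5

Write $\kappa_j=\lambda_jR^2/(j^2\epsilon)$.

*Initialization.* The test in step 1 holds once $t_0\lambda_1\le1$. So this step makes $O(1+\log(1+\kappa_1))$ calls and ends with $R^2/(2t_0)\le\max\{\epsilon,\lambda_1R^2\}$. The point $\bar x$ minimizes the $1/t_0$-strongly convex proximal gradient model. That model is at least $f(\bar x)$ at $\bar x$, and at most $f(u)+\|u-x_0\|^2/(2t_0)$ at any $u$. Hence

$$f(\bar x)+\frac{\|u-\bar x\|^2}{2t_0}\le f(u)+\frac{\|u-x_0\|^2}{2t_0}\quad\text{for all }u.$$

If $\|\bar x-x_0\|>2R$, this gives $f(\bar x)\le f_R$. Otherwise it gives $\underline f\le f_R$.

*Correctness.* In step 3 we have $\underline f=F-7\delta$. By Theorem 3.4, each pass preserves $\underline f\le f_R$ and $\bar h\ge h(\bar x)$, and reduces $\Delta$ to at most $6\Delta/7$. The loop therefore ends after $P=O(\log(1+\kappa_1))$ passes, with $f(\bar x)\le f_R+\epsilon$.

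*Cost.* If the loop continues after a descent, the new upper bound exceeds $F-7\delta$. Theorem 3.4 then shows that every pass starts with $\|\bar x-x_0\|\le(2+7P)R$. So the least admissible $N$ is $O(\log(2+P))$. Because $N$ is doubled after each overflow, a pass with tolerance $\delta$ costs $O(\log(2+P)+\Gamma(\delta))$ calls.

Listed from last to first, the tolerances satisfy $\delta_i\ge(7/6)^i\epsilon/7$ for $i=0,1,\dots$. The total cost is thus

$$O\Big(1+\log^2(1+\kappa_1)+\sum_j\sum_{i\ge0}\log\big(1+7(6/7)^i\kappa_j\big)\Big).$$

If $\kappa_j\le1$, the inner sum is at most $49\kappa_j$. If $\kappa_j>1$, it consists of $O(\log(1+\kappa_j))$ terms of size $O(\log(1+\kappa_j))$ and a geometric tail of size $O(1)$. In both cases it is $O(\log^2(1+\sqrt{\kappa_j}))$. The total is $O(1+\Lambda(\epsilon))$. ∎

### A.9 Proof of Theorem 3.6

We may assume that $x_0=0$ and $H=\operatorname{diag}(\lambda_j)$. The numbers $\kappa_j=\lambda_jR^2/(j^2\epsilon)$ are nonincreasing. Let $r$ be the number of them that are at least $2^{17}$. For $j\le r$, let $m_j\ge1$ be the largest integer with

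$$2^{9+8m_j}\le\frac{\lambda_jR^2}{r^2\epsilon},\tag{20}$$

and put $m=\sum_{j\le r}m_j\ge r$.

For $j\le r$ we have $1+\kappa_j\le2^{18+8m_j}(r/j)^2$, and $\sum_{j\le r}\log(r/j)\le r$. For $j>r$ we have $\kappa_j\le2^{17}(r+1)^2/j^2$. Hence $\Gamma(\epsilon)=O(1+m)$. It suffices to show that $m$ queries are necessary, and we may assume $r\ge1$. All functions below depend only on the first $r$ coordinates.

*The pieces.* For $j\le r$ and $1\le p\le m_j+1$, define

$$\ell_{jp}(u)=b_p\Big(\frac{|u_j-c_{jp}|}{d_{jp}}-o_{jp}\Big),\qquad b_p=\frac{64^p\epsilon}8,\qquad d_{jp}=\frac{4^{p-m_j-1}R}{\sqrt r}.$$

We call $p$ the level of the piece. The top pieces are fixed in advance by $c_{j,m_j+1}=0$ and $o_{j,m_j+1}=\frac12$. For $p\le m_j$, the adversary will choose $c_{jp}=c_{j,p+1}\pm d_{jp}$ and $o_{jp}\in[\frac12,\frac34]$. For any such choice, the triangle inequality gives

$$\ell_{jp}\le\tfrac1{16}\big(\ell_{j,p+1}+b_{p+1}\big).\tag{21}$$

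*Smoothing.* Let $\mathcal B\subset\mathbb R^r$ be the box centered at $0$ with half-widths $d_{j1}/(32r)$. Let $\varphi$ be the maximum of $0$ and any collection of pieces. Define $\mathcal S\varphi$ by taking the infimal convolution of $\varphi$ with $\frac12\sum_{j\le r}\lambda_ju_j^2$, and then convolving with a fixed smooth probability density supported in $\frac14\mathcal B$. The result is nonnegative, convex and $C^\infty$, and it satisfies (2).

By (20), the Lipschitz constant of $\varphi$ in coordinate $j$ is at most

$$\frac{b_{m_j+1}}{d_{j,m_j+1}}\le\frac{\lambda_jd_{j1}}{64r}.$$

So the minimizer defining the infimal convolution at $u$ lies in $u+\frac12\mathcal B$. Consequently, $\mathcal S\varphi$ near a point $x$ depends only on the restriction of $\varphi$ to $x+\mathcal B$, and $\mathcal S\varphi(x)\ge\min_{x+\mathcal B}\varphi$.

*The adversary.* It plays rounds $p=m_1,\dots,1$. Round $p$ has one query for each $j$ with $m_j\ge p$. At the $i$th query $x$ of the round, the adversary does the following.

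1. Among the undecided pieces of level $p$, it selects the one that maximizes $|x_j-c_{j,p+1}|/d_{jp}$.
2. It places $c_{jp}$ on the side of $c_{j,p+1}$ away from $x_j$, and sets $o_{jp}=\frac12+\frac{i-1}{4r}$.
3. It answers according to $\mathcal S\hat\varphi$, where $\hat\varphi$ is the maximum of $0$ and all pieces fixed so far.

Then $\ell_{jp}(x)\ge b_p/4$, and each piece decided later in the round is at most $\ell_{jp}(x)-b_p/(4r)$ at $x$. On $x+\mathcal B$, a piece of level $p$ differs from its value at $x$ by at most $b_p/(32r)$. So on this box $\hat\varphi\ge b_p/5$, and $\hat\varphi$ dominates all pieces of level at least $p$. By (21) and downward induction, every undecided piece of lower level is at most $(\hat\varphi+b_p)/16\le\hat\varphi$ there.

Let $\varphi$ be the final maximum and $g=\mathcal S\varphi$. We have shown that $\varphi=\hat\varphi$ on $x+\mathcal B$ for each query $x$. So all answers are consistent with $g$, and $g\ge b_1/5>\epsilon$ at each of the $m$ queries.

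The point $c^\star=(c_{11},\dots,c_{r1},0,\dots,0)$ satisfies $|c^\star_j-c_{jp}|\le d_{jp}/3$ for all $j\le r$ and all $p$. Hence $\|c^\star\|\le R$, and $\varphi=0$ on $c^\star+\mathcal B$. It follows that $g(c^\star)=0=\min g$.

If the method stops after fewer than $m$ queries, treat its output as the next query and choose any remaining queries arbitrarily. The output then has error greater than $\epsilon$. ∎

### A.10 Proof of Corollary 4.1

For $\gamma\ge1$ and $b\ge0$, comparison with an integral gives

$$\sum_{j\ge1}\log^2\big(1+(b/j)^\gamma\big)\le b\int_0^\infty\log^2(1+s^{-\gamma})\,ds=O_\gamma(b).$$

For the first bound, estimate each of the first $r$ terms of $\Lambda$ by the first term, and treat the rest with $\gamma=1$ and $b=R\sqrt{\lambda_{r+1}/\epsilon}$. For the second, take $\gamma=1+\alpha/2$ and $b=(LR^2/\epsilon)^{1/(2+\alpha)}$. The third is the case $\alpha=1$, because $\lambda_j\le\operatorname{tr}H/j$.

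For optimality, let $k=\lfloor b\rfloor\ge1$ and $n\ge k$. In the second class take $\lambda_j=Lj^{-\alpha}$. In the third, take $k$ eigenvalues equal to $L/k$ and the rest zero. In both cases $\Gamma(\epsilon)\ge k\log2$, and Theorem 3.6 applies. ∎
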